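# Exact Learning of Homomorphic Images of Regular Tree Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular tree languages can be learned in polynomial time from membership and equivalence queries. Their images under copying homomorphisms are the languages of parallel regular tree grammars. The known learners for these converge only in the limit, and are efficient only under a distributional restriction on the target. We show that all of these languages are exactly learnable. For a fixed alphabet and a fixed bound on the depth of rules, our learner runs in time polynomial in the size of the largest counterexample and in the *index* of the target grammar, which generalizes the number of states of a deterministic tree automaton. Its hypotheses are bottom-up automata with equality tests. Under standard cryptographic assumptions, the index cannot be replaced by the size of the grammar, and learnability is lost when the targets are intersected with one fixed language of the same kind.

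**Keywords:** Exact learning, distributional learning, tree homomorphism, parallel regular tree grammar, equality constraints, sunflower lemma

## 1. Introduction

Many learning algorithms for formal languages classify the parts of an object by the contexts in which they can occur. When there are finitely many classes, this leads to *exact learning*: the learner proposes a hypothesis, receives an arbitrary counterexample, and extracts from it a new class or a context that splits an old one. Angluin [2] showed that regular string languages can be learned in polynomial time in this way. Sakakibara [16] and Drewes and Högberg [9] did the same for regular tree languages.

Copying destroys this argument. The simplest copying operation on trees is a nonlinear homomorphism, and a simple homomorphic image of a regular tree language is
$$L=\{\,f(t,t)\mid t\in R\,\},$$
where $R$ is infinite and regular. The context $f(x,s)$ separates $s\in R$ from every other tree. A learner can therefore go on splitting classes forever without finding out anything about $R$. The context $f(x,x)$ is the useful one here, but contexts with several holes bring a difficulty of their own. If we add to $L$ all trees $f(t_1,t_2)$ with $t_1\in L_1$ and $t_2\in L_2$, then $f(x,x)$ accepts $R\cup(L_1\cap L_2)$. As we shall see, intersections of homomorphic images are hard to learn.

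Copying has mainly been studied in *distributional learning* [7, 12, 17]. The work closest to ours is that of Clark, Kanazawa, Kobele and Yoshinaka [6]. Their *parallel regular tree grammars* generate exactly the homomorphic images of regular tree languages. They proved that the possible contexts of such grammars inside a given tree can be listed in polynomial time. From this they obtained learners for the grammars in which each nonterminal is characterized by at most $m$ subtrees or at most $m$ contexts, for a fixed $m$. These learners converge in the limit, once suitable positive examples have appeared. They come with no polynomial bound on the number of errors made before then.

Related results on exact learning do not cover these languages. Unions of tree patterns [1, 5] allow repeated variables but no recursion. Nominal automata [14] test data values for equality, but their learner can always invent a fresh value. In our setting the compared values are trees from languages that are themselves unknown, and possibly finite. Recent work that uses rewrite rules in the learning of tree automata [13] retains regular targets.

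In this paper, we show that **every homomorphic image of a regular tree language is exactly learnable from membership and equivalence queries, in time polynomial in its index and in the size of the largest counterexample** (Theorem 3.8). No distributional assumption is made, and the counterexamples may be chosen by an adversary. The index of a grammar is the number of sets of nonterminals that arise in the subset construction, so the theorem contains the classical result for deterministic tree automata. To our knowledge, no such result was previously known for this class.

Two qualifications should be stated. The polynomial depends on the alphabet and on a bound on the depth of the rules. Also, the hypotheses are not grammars but succinctly described automata with equality tests (cf. [8, Chapter 4]). The learners of [6] output grammars and do not bound the depth of rules, so our theorem does not formally subsume theirs.

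Our learner never decides which of its contexts are useful. When its classification proves too coarse, it uses the enumeration theorem of [6] to produce polynomially many new contexts, and it keeps recombining old failures with trees seen later. An argument based on the sunflower lemma [10] shows that this can happen only polynomially often. We first establish the necessary properties of contexts, then present and analyze the learner, and finally show that two natural strengthenings of the result are impossible under cryptographic assumptions.

## 2. Parallel Regular Tree Grammars and Their Contexts

### 2.1. Preliminaries on Trees and Grammars

Fix a finite ranked alphabet $\Delta$ and an integer $d\ge1$. All constants and polynomials may depend on $\Delta$ and $d$. A *tree* is a variable-free term over $\Delta$, and a *pattern* may also have variables as leaves. Nodes are strings of positive integers, the root is $\varepsilon$, and the *depth* of a node is its length. We write $|t|$ for the number of nodes of $t$, $t/v$ for the subtree at $v$, and $P[t_1,\dots,t_q]$ for the result of substituting $t_i$ for $x_i$ in $P$.

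The *window* $W(t)$ is the set of nodes of $t$ of depth at most $d$. Let $c\ge2$ be a constant bounding the size of all windows. A tree has at most $c^2$ nodes of depth at most $2d$.

A *context* is a pattern $C$ with a single variable $x$. The occurrences of $x$ are its *holes*, and their number is $\mu(C)\ge1$. A *ground subtree* of $C$ is a subtree without holes. Let $\mathbb P_k$ be the closure under composition of the set of contexts with at most $k$ holes. We put $\mathbb P=\mathbb P_c$.

**Theorem 2.1. ([6, Theorem 3.2])** Fix $k$. For every tree $T$, there are at most $|T|^{k+1}$ contexts $B\in\mathbb P_k$ such that $T=B[u]$ for some tree $u$, and they can be enumerated in polynomial time.

**Definition 2.2.** A *parallel regular tree grammar* $G$ has finitely many nonterminals, some of them initial, and finitely many rules
$$A(P[z_1,\dots,z_q]) \mathrel{:\!-} A_1(z_1),\dots,A_q(z_q),\tag{1}$$
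where $P$ is a pattern whose variables are exactly $x_1,\dots,x_q$. The sets $\mathcal S(G,A)$ are the least sets of trees satisfying these Horn clauses, and $\mathcal L(G)$ is their union over the initial nonterminals. The grammar has *depth at most $d$* if every node of every such $P$ has depth at most $d$.

The *type* of a tree $t$ is $\tau(t)=\{A\mid t\in\mathcal S(G,A)\}$. The *index* of $G$ is the number of distinct types of trees.

Rules with $P=x_1$ can be eliminated without changing any $\mathcal S(G,A)$ or increasing the depth, so we assume there are none.

**Example 2.3.** Let $R$ be accepted by a complete deterministic bottom-up automaton with $s$ states, all reachable. Read as a grammar, the automaton has depth at most 1 and index $s$. The language $\{f(t,t)\mid t\in R\}$ has a grammar of index at most $2s$.

Applying a homomorphism $h$ to the transitions of the automaton gives a grammar for $h(R)$, whose depth is bounded by that of the patterns defining $h$. Its index is at most $2^s$. If $h$ never identifies trees that reach different states, in particular if $h$ is injective, then the index is at most $s+1$.

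Until Section 4, $G$ is a grammar of depth at most $d$ and index $N$, and $L=\mathcal L(G)$. A context $C$ *accepts* $t$ if $C[t]\in L$, and *rejects* $t$ otherwise.

### 2.2. Exact Learning

We use the model of [2]. The learner knows only $\Delta$ and $d$. A *membership query* asks whether a tree, written out in full, is in $L$. An *equivalence query* presents a hypothesis. If its language differs from $L$, the teacher returns an arbitrary tree in the symmetric difference. Membership in the language of a hypothesis must be decidable in time polynomial in the sizes of the hypothesis and the tree.

Throughout, $n$ denotes the size of the largest counterexample received so far, and $n=1$ initially. We require that the learner halt with a correct hypothesis, and that at every moment its running time be bounded by a polynomial in $N$ and $n$. The second condition does not imply the first, since the teacher may keep increasing $n$.

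### 2.3. Basic Properties of Contexts

**Definition 2.4.** The *$j$-profile* of a tree $t$ consists of its nodes $v$ of depth at most $j$, their labels, their types $\tau(t/v)$, and the relation $t/v=t/v'$ among them. A *pin* is a pair of a node and a tree, and
$$\operatorname{pin}_j(t)=\{\,(v,t/v)\mid v\text{ is a node of }t,\ |v|\le j\,\}.$$

There are $O(N^c)$ $d$-profiles and $O(N^{c^2})$ $2d$-profiles. Profiles are used only in the analysis, since the learner cannot observe types.

An *anchor* of a context $C$ is a ground subtree $C/pv$, where $|v|\le d$ and $p$ is a proper ancestor of a hole at distance at most $d$ from that hole.

**Lemma 2.5.** A context in $\mathbb P_k$ has at most $kcd^2$ anchors.

**Proof:**
The context $x$ has none. Otherwise write $C=D_1[\dots D_j[x]\dots]$, where each $D_i\ne x$ has at most $k$ holes. A node $p$ as in the definition corresponds to a non-variable node $p'$ of one of the last $d$ factors $D_i$, lying at most $d$ steps above a hole of $D_i$. The pattern $C/p$ is determined by $i$ and $p'$. There are at most $d\cdot kd$ such pairs, and each contributes at most $c$ anchors. □

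The next lemma limits the ways in which a context can distinguish trees with the same profile. Note that its assumptions are not symmetric.

**Lemma 2.6.** Let $a,b$ be trees with the same $d$-profile, and let $C$ be a context. Suppose that

(i) $a$ is not a ground subtree of $C$, and

(ii) $a/v=b/v$ whenever $v\in W(a)$ and $a/v$ is an anchor of $C$.

If $C$ accepts $a$, then $C$ accepts $b$.

**Proof:**
Rule (1) derives a tree $t$ exactly when three conditions hold: $t$ has the labels prescribed by $P$, occurrences of the same variable in $P$ carry equal subtrees of $t$, and the subtree at each occurrence of $x_i$ has $A_i$ in its type. These conditions involve only $W(t)$, and only types of proper subtrees.

Call a node of $C[a]$ *upper* if it is a hole or an ancestor of a hole, *inner* if it is strictly below a hole, and *ground* otherwise. We show
$$\tau(C[a]/p)\subseteq\tau(C[b]/p)$$
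for all upper nodes $p$, by induction from the holes upward. The case $p=\varepsilon$ gives the lemma.

At a hole the two types are equal. Let $p$ be a proper ancestor of a hole, and consider the nodes $pv$ with $|v|\le d$. They are the same in $C[a]$ and $C[b]$ and have the same labels. At those other than $p$, the inclusion of types holds: trivially at ground nodes, by equality of profiles at inner nodes, and by induction at upper nodes. It remains to show, for any two of these nodes $q,q'$, that $C[a]/q=C[a]/q'$ implies $C[b]/q=C[b]/q'$.

By (i), the occurrences of $a$ in $C[a]$ are exactly the holes.

Case 1. One of $q,q'$ is upper. The common subtree then contains $a$, so both nodes are upper. Replacing the occurrences of $a$ by $x$ gives $C/q=C/q'$, which suffices.

Case 2. Both are ground, or both are inner. In the former case the subtrees are unchanged. In the latter case we use equality of profiles.

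Case 3. One is ground and the other is inner. Then $p$ is at most $d$ steps above a hole, so the common subtree is an anchor. By (ii), neither subtree changes. □

A sequence of at least two sets is a *sunflower* with *core* $\gamma$ if any two of its members intersect in $\gamma$. The *petal* of a member $X$ is $X\setminus\gamma$. The petals are pairwise disjoint.

**Lemma 2.7. (Erdős and Rado [10])** Let $m\ge1$. Every sequence of more than $(k+1)!\,m^{k+1}$ sets of size at most $k$ has a subsequence of length $m+1$ that is a sunflower. Every infinite sequence of such sets has an infinite sunflower subsequence.

The first statement reduces to the usual one for distinct sets by padding each set to size $k+1$ with elements of its own. For the second, either some element belongs to infinitely many sets, and we remove it and use induction on $k$, or we can choose infinitely many pairwise disjoint sets.

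The following consequence is not needed later, but its proof shows our main argument in its simplest form.

**Proposition 2.8.** Let $A$ be a nonterminal, and suppose that the set $\mathbf C_A$ of contexts in $\mathbb P_k$ that accept all of $\mathcal S(G,A)$ is nonempty. Then there is a finite nonempty $\mathbf C\subseteq\mathbf C_A$ such that every tree accepted by all of $\mathbf C$ is accepted by all of $\mathbf C_A$.

**Proof:**
Otherwise there are $C_0,C_1,\ldots\in\mathbf C_A$ and trees $s_1,s_2,\dots$ such that $s_j$ is accepted by $C_0,\dots,C_{j-1}$ and rejected by $C_j$. The $s_j$ are distinct. Choose an infinite subsequence with a common $d$-profile whose sets $\operatorname{pin}_d(s_j)$ form a sunflower, and let $b=s_j$ be its first member. Only finitely many members are ground subtrees of $C_j$ or have an anchor of $C_j$ in their petal. Hence some later member $a$ satisfies the assumptions of Lemma 2.6. But $C_j$ accepts $a$ and rejects $b$. □

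This is the weak finite context property which, according to [6, footnote 5], suffices for the dual learner of that paper. Thus every parallel regular tree grammar is learned in the limit by that algorithm for *some* value of $m$. However, $m$ depends on the target and appears in the exponent of the update time, and the learner must still wait for the right contexts to appear.

## 3. An Exact Learner

### 3.1. Hypotheses

The learner works in *phases*. During a phase it holds a fixed finite set $E\subseteq\mathbb P$ of *tests*, with $x\in E$. Let $K$ be the set of ground subtrees of the tests, and let $\|E\|$ be the total size of the tests. The *row* of a tree $t$ is
$$\rho_*(t)=\{\,C\in E\mid C[t]\in L\,\},$$
which can be computed by membership queries.

For $v\in W(t)$, let $\operatorname{occ}(t,v)$ be the number of $v'\in W(t)$ with $t/v'=t/v$. Occurrences of the same tree do not overlap, so
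$$\operatorname{occ}(t,v)\cdot|t/v|\le|t|.\tag{2}$$

**Definition 3.1.** Let $C\in E$, and let $\rho$ assign a subset of $E$ to each proper subtree of $t$. Then $\operatorname{view}_\rho(C,t)$ consists of

- (V1) the test $C$, the set $W(t)$ with its labels, and the relation $t/v=t/v'$ on $W(t)$;
- (V2) the set of pins $(v,s)\in\operatorname{pin}_d(t)$ with $s\in K$;
- (V3) for each $v\in W(t)\setminus\{\varepsilon\}$, the set $\{\,C'\in\rho(t/v)\mid \mu(C')\le\mu(C)\operatorname{occ}(t,v)\,\}$.

The *view* of $(C,t)$, written $\operatorname{view}(C,t)$, is $\operatorname{view}_{\rho_*}(C,t)$.

The bound on $\mu(C')$ in (V3) serves to keep all queries of polynomial size.

**Lemma 3.2.** The number of views in a phase is polynomial in $N$ and $\|E\|$.

**Proof:**
Two trees with the same $d$-profile and the same pins in (V2) have the same row. Indeed, if one of them is in $K$, they are equal. Otherwise Lemma 2.6 applies in both directions, since all anchors of tests are in $K$.

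Hence $\operatorname{view}(C,t)$ is determined by $C$, the $2d$-profile of $t$, and the pins in $\operatorname{pin}_{2d}(t)$ whose trees are in $K$. This leaves $O(|E|\,N^{c^2}(|K|+1)^{c^2})$ possibilities. □

A *clause* is a pair $(\omega,\gamma)$ of a view and a set of pins. It *covers* $(C,t)$ if $\omega=\operatorname{view}(C,t)$ and $\gamma\subseteq\operatorname{pin}_d(t)$. A *hypothesis* consists of $E$ and a finite set $H$ of clauses. It computes a state $\rho_H(t)\subseteq E$ bottom-up:
$$C\in\rho_H(t)\iff(\operatorname{view}_{\rho_H}(C,t),\gamma)\in H\ \text{ for some }\gamma\subseteq\operatorname{pin}_d(t).$$
Its language is $\{t\mid x\in\rho_H(t)\}$. This is a deterministic automaton that reads the labels and states in a window, and compares the subtrees there with one another and with fixed trees. It can be evaluated in polynomial time without queries.

### 3.2. The Learning Algorithm

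In each phase the learner collects a set $\mathit{Pos}$ of pairs $(C,t)$ with $C[t]\in L$, and a set $\mathit{Neg}$ of pairs with $C[t]\notin L$. A positive and a negative pair with the same view do not yet justify new tests. We also ask that their trees overlap only in a controlled way.

**Definition 3.3.** A *conflict* is a triple $(C,t,t')$ such that $(C,t)\in\mathit{Pos}$ and $(C,t')\in\mathit{Neg}$ have the same view, and for every $v\in W(t)$,
$$t/v=t'/v\quad\text{or}\quad t/v\text{ is not a subtree of }C[t'].$$

**Algorithm 1** Exact learner for parallel regular tree grammars.

```
Data: membership and equivalence oracles for L;
Result: a hypothesis whose language is L;

 1  E := {x};
 2  for e = 1, 2, ... do                                   (phase e)
 3    Pos := ∅; Neg := ∅;
 4    while there is no conflict do
 5      H := the set of clauses (view(C,t), γ) with (C,t) ∈ Pos and
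             γ ⊆ pin_d(t) that cover no pair in Neg;
 6      ask an equivalence query on (E,H); halt if it is correct,
             and otherwise let t0 be the counterexample;
 7      among the pairs (C,t) such that t is a subtree of t0,
             μ(C)·|t| ≤ |t0|, and C is in exactly one of ρ_H(t), ρ_*(t),
             choose one with |t| least;
 8      add (C,t) to Pos if C[t] ∈ L, and to Neg otherwise;
 9    end while
10    let (C_e, t_e, t'_e) be a conflict; T_e := C_e[t_e];
11    while some B ∈ ℙ has B[t_e] = T_e and B[t'_e] ∈ L do
             T_e := B[t'_e];
12    E := TESTS(e);
13  end for
```

Line 11 is carried out using Theorem 2.1. To define $\mathrm{TESTS}(e)$, let
$$Z_e=\{\,t_j/v,\ t'_j/v\mid j\le e,\ v\in W(t_j)\,\}.$$
The set $\mathrm{TESTS}(e)$ consists of $x$ and all contexts $B[U]$ obtained as follows.

1. Choose $j\le e$ and a decomposition $T_j=B[u]$ with $B\in\mathbb P$ and $\mu(B)\le\mu(C_j)$.
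2. Form $U$ from $u$ by replacing the subtrees at some pairwise incomparable nodes of $W(u)$, each by $x$ or by a member of $Z_e$, and at least one by $x$.

Since $U$ has at most $c$ holes, all tests are in $\mathbb P$. Also, $\mathrm{TESTS}(e)\subseteq\mathrm{TESTS}(e+1)$. It is essential that trees from later conflicts are inserted into the old trees $T_j$.

### 3.3. The Length of a Phase

Line 7 looks for a lowest error in the counterexample, as is usual in the learning of tree automata [9].

**Lemma 3.4.** The pair $(C,t)$ in line 7 exists. If it is added to $\mathit{Pos}$, no clause of $H$ covers it. If it is added to $\mathit{Neg}$, some clause of $H$ covers it.

**Proof:**
The pair $(x,t_0)$ is a candidate. For the chosen pair, let $v\in W(t)\setminus\{\varepsilon\}$, and let $C'\in E$ satisfy the bound in (V3). By (2),
$$\mu(C')\,|t/v|\le\mu(C)\,|t|\le|t_0|.$$
By minimality, $\rho_H(t/v)$ and $\rho_*(t/v)$ agree on $C'$. Thus $\operatorname{view}_{\rho_H}(C,t)=\operatorname{view}(C,t)$, so $C\in\rho_H(t)$ exactly when a clause of $H$ covers $(C,t)$. □

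**Lemma 3.5.** Each phase makes finitely many equivalence queries. At every moment, their number is polynomial in $N$, $\|E\|$ and $n$.

**Proof:**
Let $(C,s_1),(C,s_2),\dots$ be members of $\mathit{Pos}$ with a common view $\omega$, listed in order of insertion. Suppose that the sets $\operatorname{pin}_d(s_j)$ form a sunflower with core $\gamma$.

The clause $(\omega,\gamma)$ covers $(C,s_2)$, so by Lemma 3.4 it was not in $H$ when that pair was inserted. Since $(C,s_1)$ was already in $\mathit{Pos}$, the clause must at that time have covered some $(C,t')\in\mathit{Neg}$. In particular, $\gamma\subseteq\operatorname{pin}_d(t')$.

There are at most $c\,|C[t']|$ pins $(v,s)$ such that $v\in W(t')$ and $s$ is a subtree of $C[t']$, and each lies in at most one petal. If the petal of $s_j$ contains none of them, then $(C,s_j,t')$ is a conflict. The loop stops as soon as there is a conflict, so the sunflower has length at most
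$$c\,|C[t']|+1\le c\,(\|E\|+n)+1.$$
Here we used $\mu(C)|t'|\le n$. The left-hand side is fixed once $s_2$ has been inserted, so the sunflower is finite even if $n$ keeps growing.

By Lemmas 2.7 and 3.2, $\mathit{Pos}$ remains finite and polynomially bounded. By Lemma 3.4, each insertion into $\mathit{Neg}$ removes a clause from $H$ for the rest of the phase. Hence $|\mathit{Neg}|\le2^c|\mathit{Pos}|$. □

### 3.4. Decomposition of a Conflict

A derivation of $C[t]$ may derive the copies of $t$ in many different ways. This is how the intersections mentioned in the introduction arise. The purpose of line 11 is to attribute the difference between $t$ and $t'$ to a single application of a rule.

**Lemma 3.6.** Let $(C,t,t')=(C_e,t_e,t'_e)$. The loop in line 11 stops after at most $\mu(C)$ iterations, and every value of $T_e$ has size at most $|C|+n$.

Let $T$ be the final value. Then there are

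- a context $B\in\mathbb P$ with $\mu(B)\le\mu(C)$,
- a pattern $Q$ with variables $x_1,\dots,x_l$, where $1\le l\le c$, all occurring at depth at most $d$, and
- nodes $v_1,\dots,v_l\in W(t)\setminus\{\varepsilon\}$ with $t/v_i\ne t'/v_i$,

such that the following hold:

(i) $T=B[Q[t/v_1,\dots,t/v_l]]$.

(ii) $B[Q[a_1,\dots,a_l]]\in L$ whenever $\tau(a_i)=\tau(t/v_i)$ for all $i$.

(iii) $B[Q[t'/v_1,\dots,t'/v_l]]\notin L$.

(iv) The variable $x_i$ occurs at most $\mu(C)\operatorname{occ}(t,v_i)$ times in $B[Q]$.

**Proof:**
A *mixture* is a tree obtained from $C$ by filling each hole with $t$ or $t'$. A hole filled with $t$ is a *$t$-hole*. In a mixture, a proper ancestor of a $t$-hole carries a tree larger than $t$, and a node incomparable with all $t$-holes carries a subtree of $C[t']$. Definition 3.3 therefore gives:

(∗) If $v\in W(t)$ and $t/v\neq t'/v$, then every occurrence of $t/v$ in a mixture is at or below a $t$-hole.

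Since $t\ne t'$, we may take $v=\varepsilon$. So the occurrences of $t$ in a mixture are exactly its $t$-holes. Consequently, each iteration of line 11 turns a mixture in $L$ into a mixture in $L$ with fewer $t$-holes. This bounds the number of iterations. The size bound follows from $\mu(C)|t|\le n$ and $\mu(C)|t'|\le n$. As $C[t']\notin L$, the final tree $T$ still has a $t$-hole.

Fix a derivation of $T$, and follow it down to the rule that creates the root of an occurrence of $t$. Writing this rule as in (1), we have
$$T=B[u],\qquad u=P[u_1,\dots,u_q],\qquad u_j\in\mathcal S(G,A_j).$$
The context $B$ accepts all of $\mathcal S(G,A)$. It is a composition of patterns of rules in which all variables but one have been replaced by trees, so $B\in\mathbb P$. Let $\Pi$ be the set of non-variable nodes $p$ of $P$ with $u/p=t$. This is a nonempty set of pairwise incomparable nodes. Every copy of $u$ in $T$ contains a $t$-hole, so $\mu(B)\le\mu(C)$.

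Call a variable of $P$ *active* if it occurs at a node $pv$ with $p\in\Pi$ and $t/v\ne t'/v$. Here $v\in W(t)\setminus\{\varepsilon\}$, and the value of the variable is $t/v$.

We claim that *every* occurrence $w$ of an active variable lies below a node of $\Pi$. Consider $w$ in a copy of $u$ in $T$. By (∗), and because $t/v\ne t$, it lies strictly below a $t$-hole. That hole is not a proper ancestor of the root of the copy, since $|u|\ge|t|$. So it is a node of $P$ strictly above $w$, and therefore belongs to $\Pi$. This proves the claim.

It follows that $w=p'v'$ with $p'\in\Pi$, $v'\in W(t)$ and $t/v'=t/v$. By (V1), we also have $t'/v'=t'/v$.

Obtain $Q$ from $P$ by replacing the inactive variables by their values and renaming the active ones $x_1,\dots,x_l$. Let $v_i$ be a node $v$ witnessing that $x_i$ is active. Then (i) is immediate, and (ii) follows by applying the same rule to other trees of the same types. By the claim, each occurrence of $x_i$ in $B[Q]$ has the form $hv'$, where $h$ is a $t$-hole, $v'\in W(t)$ and $t/v'=t/v_i$. This gives (iv).

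For (iii), let $U$ be the result of replacing the subtrees of $u$ at the nodes of $\Pi$ by $x$. We have
$$Q[t'/v_1,\dots,t'/v_l]=U[t'].$$
Indeed, no active variable occurs outside the subtrees at $\Pi$. Inside the subtree at $p\in\Pi$, each non-variable node $pv$ of $P$ has the label of $v$ in $t'$, by (V1). Each variable node $pv$ receives $t'/v$: we showed this above for active variables, and for inactive ones $t/v=t'/v$.

Now $B[U]\in\mathbb P$ and $B[U[t]]=T$. Since the loop has stopped, $B[U[t']]\notin L$. This is (iii). Together with (i), it implies $l\ge1$. □

The learner does not know which $B$ and $Q$ have these properties. The definition of $\mathrm{TESTS}$ tries all possibilities.

### 3.5. The Number of Phases

**Lemma 3.7.** There are finitely many phases. At every moment, their number is $O(nN^{c^2+c})$.

**Proof:**
The *signature* of a phase $e$ that ends in a conflict consists of the $d$-profile of $t_e$, the $2d$-profile of $t'_e$, and the set $\{v\in W(t_e)\mid t_e/v\ne t'_e/v\}$. There are $O(N^{c^2+c})$ signatures. Put $\lambda=c^3d^2+1$.

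*Claim.* There is no increasing sequence of $1+c\lambda$ phases with a common signature along which $\mu(C_e)$ is nondecreasing and the sets $\operatorname{pin}_{2d}(t'_e)$ form a sunflower.

Suppose there is one, and let $e_0$ be its first member. Take $B,Q,v_1,\dots,v_l$ from Lemma 3.6 for phase $e_0$, and put $b_i=t'_{e_0}/v_i$. We shall choose members $e_0<e_1<\dots<e_l$ of the sequence, each among the $\lambda$ members following its predecessor, such that the trees $s_i=t_{e_i}/v_i$ satisfy
$$B[Q[s_1,\dots,s_i,b_{i+1},\dots,b_l]]\notin L\qquad(0\le i\le l).\tag{3}$$
For $i=0$ this is Lemma 3.6(iii). For $i=l$ it contradicts Lemma 3.6(ii), because the common signature gives $\tau(s_j)=\tau(t_{e_0}/v_j)$ for all $j$.

Assume (3) for $i-1$. Then the context
$$D=B[Q[s_1,\dots,s_{i-1},x,b_{i+1},\dots,b_l]]$$
rejects $b_i$. The trees substituted here lie in $Z_{e_{i-1}}$. By Lemma 3.6(i), it follows that $D\in\mathrm{TESTS}(e_{i-1})$, so $D$ is a test in every later phase.

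By Lemma 2.5, there are at most $c\cdot c^2d^2<\lambda$ pins $(v_iv,s)$ such that $v\in W(b_i)$ and $s$ is an anchor of $D$. Among the $\lambda$ members following $e_{i-1}$, choose $e_i$ whose petal contains none of them. Put $a=t'_{e_i}/v_i$. We check the assumptions of Lemma 2.6 for $a$, $b_i$ and $D$.

- The trees $a$ and $b_i$ have the same $d$-profile, because $t'_{e_i}$ and $t'_{e_0}$ have the same $2d$-profile.
- The common signature gives $a\ne t_{e_i}/v_i$. The two pairs in the conflict of phase $e_i$ agree on (V2), so $a$ is not in the set $K$ of that phase. Hence $a$ is not a ground subtree of $D$.
- If $v\in W(a)$ and $a/v$ is an anchor of $D$, then $(v_iv,a/v)$ is in the core, by the choice of $e_i$. Hence $a/v=b_i/v$.

Since $D$ rejects $b_i$, it therefore rejects $a$. Moreover, by Lemma 3.6(iv),
$$\mu(D)\le\mu(C_{e_0})\operatorname{occ}(t_{e_0},v_i)\le\mu(C_{e_i})\operatorname{occ}(t_{e_i},v_i).$$
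Thus (V3) records the outcome of $D$ at $v_i$ for both pairs in the conflict of phase $e_i$. Their views are equal, so $D$ also rejects $t_{e_i}/v_i=s_i$. This is (3) for $i$, and the claim follows.

By the claim and Lemma 2.7, every increasing sequence of phases along which $\mu(C_e)$ is nondecreasing has length at most some $M=O(N^{c^2+c})$, independent of $n$. Label each phase that ends in a conflict with the greatest length of such a sequence ending in it. There are at most $M$ labels. Along the phases with a given label, the positive integers $\mu(C_e)$ strictly decrease. So each label is used finitely often, and at most $n$ times, since $\mu(C_e)\le n$. □

### 3.6. Efficiency of the Learning Algorithm

**Theorem 3.8.** For every $\Delta$ and $d$ there is a polynomial $p$ with the following property. Let $G$ be any parallel regular tree grammar over $\Delta$ of depth at most $d$ and index $N$. With any teacher for $\mathcal L(G)$, Algorithm 1 halts with a hypothesis whose language is $\mathcal L(G)$. At every moment, its running time is at most $p(N,n)$, where $n$ is the size of the largest counterexample received.

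**Proof:**
By Lemmas 3.5, 3.6 and 3.7, the algorithm halts. It can do so only with a correct hypothesis.

Members of $Z_e$ have size at most $n$. By Lemma 3.6, a test obtained from $T_j$ therefore has size at most
$$|T_j|+\mu(C_j)\,cn\le|C_j|+(c+1)n^2.$$
By induction, every member of $\mathrm{TESTS}(e)$, and every $T_j$ with $j\le e$, has size at most $\sigma=1+e(c+1)n^2$. Since $|Z_e|\le2ce$, Theorem 2.1 gives
$$|\mathrm{TESTS}(e)|\le1+e\,\sigma^{c+1}(2ce+2)^c,$$
and this set can be computed in time polynomial in $e$ and $n$.

By Lemma 3.7, $e$ and hence $\|E\|$ are polynomial in $N$ and $n$. By Lemma 3.5, so is the number of equivalence queries. Each pass through lines 4–8 takes polynomial time, including the membership queries that give the rows of the subtrees of $t_0$. Line 11 takes polynomial time by Lemma 3.6 and Theorem 2.1. □

For example, the image of an unknown regular tree language under an unknown injective homomorphism of bounded depth is learned in time polynomial in $n$ and in the number of states of the original deterministic automaton. The learner never sees a preimage.

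Replacing equivalence queries by random samples in the standard way [3] gives a learner that needs no equivalence oracle.

**Corollary 3.9.** For fixed $\Delta$ and $d$, the languages of parallel regular tree grammars of depth at most $d$ are PAC-learnable with membership queries under every distribution on trees of size at most $n$. The running time is polynomial in the index, $n$, $1/\epsilon$ and $\log(1/\delta)$.

## 4. Two Limits on Learnability

Angluin and Kharitonov [4] proved the following. If any one of testing quadratic residuosity, inverting RSA, or factoring Blum integers is intractable, then neither nondeterministic finite automata nor finite intersections of deterministic finite automata are polynomially predictable with membership queries. We make this assumption throughout the section. An exact learner in the sense of Section 2.2 yields such a predictor [3, 4].

A nondeterministic finite automaton is a grammar of depth 1 over a monadic alphabet. Hence the index in Theorem 3.8 cannot be replaced by the size of the grammar.

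The second limit shows that Theorem 3.8 is not an instance of a general result on deterministic automata with local equality tests. The proof combines two known ideas: overlapping equality constraints can enforce a computation (see [8, Chapter 4]), and repeating the input lets one small automaton simulate many [15].

**Theorem 4.1.** There are an alphabet $\Delta$ and a fixed grammar $G_0$ of depth 3 such that the languages $\mathcal L(G)\cap\mathcal L(G_0)$, where $G$ has depth at most 3, cannot be learned in time polynomial in $n$ and in the size and index of $G$.

**Proof:**
Let $\Delta$ consist of a constant $\#$, unary symbols $0$ and $1$, and a ternary symbol $f$. We identify a binary word $b_1\dots b_j$ with the tree $b_1(\dots b_j(\#)\dots)$. A list of pairs of words $(y_1,v_1),\dots,(y_r,v_r)$ is represented by
$$f(y_r,v_r,\dots f(y_1,v_1,\#)\dots).$$
Its *trace* is the string of root symbols of $v_1,\dots,v_r$. The *successor* of $(y,b(v))$ is $(y,v)$, and that of $(y,\#)$ is $(y,y)$. The patterns
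$$f(y,v,f(y,b(v),z))\quad(b\in\{0,1\}),\qquad f(y,y,f(y,\#,z))\tag{4}$$
extend a list $z$ by a pair and its successor.

The grammar $G_0$ starts from $f(y,y,\#)$, applies the patterns (4) any number of times, and ends with one arbitrary pair. It generates the nonempty lists of even length in which the first pair has equal components and pair $2j+1$ is the successor of pair $2j$, whenever both exist.

Let $M_1,\dots,M_m$ be deterministic automata over $\{0,1\}$. By adding trivial automata, we may assume that $m$ is even and depends only on the size bound given to the predictor. The language $L(M_1)\#\cdots L(M_m)\#$ has a deterministic automaton $M$ of polynomial size.

We define $G$ as follows. Three nonterminals generate the words with root symbols $0$, $1$ and $\#$, respectively. For each state $q$ of $M$, a nonterminal $A_q$ generates the nonempty lists that are built from the empty list by the patterns (4) and whose trace leads $M$ to $q$. Its rules are the patterns (4), with and without $\#$ substituted for $z$. The pattern and the nonterminals assigned to $y$ and $v$ determine the two new letters of the trace, and hence the change of state. The initial nonterminals correspond to the accepting states. The languages of the nonterminals are pairwise disjoint, so $G$ has polynomial size and index.

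In a list in $\mathcal L(G)\cap\mathcal L(G_0)$, the first pair is some $(w,w)$, and every other pair is the successor of the preceding one. Its trace is therefore a prefix of $w\#w\#\cdots$. Let $\operatorname{enc}(w)$ be the list of this kind with trace $(w\#)^m$. Then
$$\mathcal L(G)\cap\mathcal L(G_0)=\{\,\operatorname{enc}(w)\mid w\in L(M_1)\cap\dots\cap L(M_m)\,\}.$$
Given $m$, we can compute and invert $\operatorname{enc}$, and recognize its range, in polynomial time. Examples and membership queries can thus be translated, with queries outside the range answered negatively. A learner for the left-hand side would give a predictor for intersections of deterministic automata. □

The pair of types of a tree in $G$ and $G_0$ takes polynomially many values, and it is computed bottom-up from the labels, types and equalities in a window. Lemma 2.6 accordingly holds for these intersections too. The step of our proof that does not carry over is Lemma 3.6, which uses the fact that the arguments of a single rule can be varied independently.

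## 5. Conclusion

We have shown that exact learning extends from regular tree languages to all of their homomorphic images, although these generally have infinitely many congruence classes. The polynomial enumerability of contexts proved in [6] thus supports more than identification in the limit. It lets the learner reduce a failed test to a single rule application, and the sunflower lemma then bounds the number of failures without any assumption on the distribution of substructures.

Two questions remain open. The first is whether the same bounds can be achieved with parallel regular tree grammars as hypotheses. This would be of particular interest because equivalence of such grammars is decidable [11]. The second is whether the bound on the depth of rules can be replaced by the weaker bounds used in [6], which limit only the number of variables in a rule and the number of occurrences of each.
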